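# Monotonicity Alone Generically Identifies the Difference-in-Difference Model with Three or More Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear difference-in-difference models with vector outcomes are identified by assuming that the map linking two technologies is monotone and has a symmetric Jacobian, which makes it the Brenier map. Monotonicity alone was known to suffice when one outcome distribution has finite support. I show that with three or more outcomes it also suffices for a generic pair of densities, in the sense of Baire category. The Brenier map is then the only monotone map consistent with the data. This holds in every $L^p$ with $p<\infty$ and among bounded densities. The threshold of three outcomes is exact, because in the plane every pair of densities is linked by a continuum of monotone maps. Genericity cannot be dropped either, because Hölder densities are exceptional in every dimension above one.

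**Keywords:** Treatment effects; Difference-in-difference; Monotone maps; Generic identification; Optimal transportation

## 1 Introduction

I study how much structure is needed to identify a counterfactual distribution from two clusters, two periods and $K$ outcomes. Suppose that students are randomly allocated to two schools that teach differently, and that one school later changes its curriculum. To evaluate the change, we need the map $\gamma$ that converts a student's scores in the control school into the scores she would get in the other school without the reform. Pretreatment data reveal only that $\gamma$ transports one known distribution $\mu$ to another, $\nu$. With a single score, monotonicity determines $\gamma$, as in Athey and Imbens [2006].

For several scores, Arkhangelsky [2017, Proposition 3.6] identifies $\gamma$ as the quadratic optimal transportation map. He requires regular densities and two structural conditions. The first is monotonicity, $(x-x',\gamma(x)-\gamma(x'))>0$. The second is that $\gamma$ is differentiable with a symmetric Jacobian. He regards symmetry as the harder one to defend.

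Torous, Gunsilius and Rigollet [2024] use the corresponding global condition, cyclical monotonicity. The first version of their paper poses the problem of identification from monotonicity only. It solves the problem for finitely supported $\nu$, using a theorem of Saks and Yu [2005]. Related results in mechanism design keep a finite range [Kushnir and Lokutsievskiy, 2021] or assume that circulations vanish [Archer and Kleinberg, 2014]. Braun, Daoud and Peña [2026] replace shape restrictions with additional covariates. I know of no earlier pair of densities in dimension $K\ge2$ for which monotonicity alone was shown to identify $\gamma$.

My main result, Proposition 3.2, says that **for $K\ge3$ such pairs are generic**. One generic set of control densities works simultaneously for all treated distributions allowed by Arkhangelsky's theorem. Neither symmetry nor differentiability is assumed. On the way I prove Proposition 3.1, which contains both his theorem and the finite-support result. It shows that for $K\ge3$ symmetry is needed only on an open set of arbitrarily small measure. It also shows that symmetry is automatic for any two outcomes whose joint distribution is singular.

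Section 4 gives the limits of these results. With two outcomes and a positive control density on a convex set, monotonicity identifies $\gamma$ if and only if $\nu$ is singular. With Hölder densities that are bounded away from zero it never does when $K\ge2$.

The proofs use several earlier ideas. The estimate for minors of monotone maps follows Alberti and Ambrosio [1999]. Burago and Kleiner [1998] and McMullen [1998] showed that a rough density can exclude a whole class of maps, in their case bi-Lipschitz maps. The planar argument uses Minty's change of variables, which Ambrosio, De Philippis and Kirchheim [2011] applied to planar transportation, and the contraction method for Beltrami equations [Astala, Iwaniec and Martin, 2009].

### Notation

The dot product is $(x,y)$, and $|\cdot|$ is the Euclidean or operator norm. Lebesgue measure is $\lambda$, and $\mathbb B(x,r)$ is an open ball, with $\mathbb B_r=\mathbb B(0,r)$. The image of $\mu$ under $T$ is $T_\#\mu$. I identify a density with its distribution. Convergence of distributions is weak convergence, metrized by the bounded Lipschitz distance $d_{BL}$.

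The distributional derivative of $T$ is $DT$, its pointwise Jacobian is $\nabla T$, and $\operatorname{curl}T=DT-DT^\top$. Constants $C$ depend only on $K$ unless stated otherwise. A subset of a complete metric space is *generic* if it contains a countable intersection of open dense sets. Generic sets are dense by Baire's theorem.

## 2 2×2 model

### 2.1 Setup

There are periods $t=1,2$ and clusters $c=1,2$. A subject in period $t$ has an unobservable $U_t\in\mathcal U$ and belongs to cluster $C_t$. Her potential outcomes under policy $w\in\{0,1\}$ are
$$Y_t(w,c)=h(w,c,U_t)\in\mathbb R^K,$$
with $h$ measurable. Only cluster 1 in period 2 is treated. Let $\mu$ and $\nu$ be the observed first-period distributions in clusters 2 and 1. Let $\mu'$ be the observed second-period distribution in cluster 2. I take $\mu$ to be absolutely continuous. The target is the distribution of $Y_2(0,1)$, which determines average and quantile effects.

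**Assumption 2.1.1.** (Independent selection) *$U_t$ and $C_t$ are independent for $t=1,2$.*

**Assumption 2.1.2.** (Overlap) *The distribution of $U_2$ is absolutely continuous with respect to that of $U_1$.*

**Assumption 2.1.3.** (Monotonicity) *For all $u,u'\in\mathcal U$,*
$$\big(h(0,1,u)-h(0,1,u'),\;h(0,2,u)-h(0,2,u')\big)\ge0.$$

These assumptions are maintained throughout. The production functions need not be invertible.

### 2.2 Monotone couplings

A set $G\subset\mathbb R^K\times\mathbb R^K$ is *monotone* if $(x-x',y-y')\ge0$ for any two of its points. Every monotone set lies in a maximal one. Write $G(x)$ for the section at $x$, and $D(G)$ for the interior of $\{x:G(x)\neq\emptyset\}$. The *map of $G$* is any selection $T(x)\in G(x)$ on $D(G)$. The first two facts below are standard and can be found in Rockafellar and Wets [1998, Chapter 12].

**Fact 2.1.** *A maximal monotone $G$ is closed, has convex sections, and is locally bounded on $D(G)$. The set $D(G)$ is the interior of the convex hull of $\{x:G(x)\ne\emptyset\}$. For almost every $x\in D(G)$, we have $G(x)=\{T(x)\}$ and*
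$$\sup_{y\in G(x')}|y-T(x)-\nabla T(x)(x'-x)|=o(|x'-x|).\tag{2.1}$$

**Fact 2.2.** *Maximal monotone sets $G_n$ that meet a fixed bounded set converge along a subsequence, in the Kuratowski sense, to a maximal monotone $G$. Each compact subset of $D(G)$ eventually lies in $D(G_n)$, and the sections of $G_n$ are uniformly bounded on it. In particular, $T_n\to T$ almost everywhere and in $L^1_{loc}(D(G))$.*

**Fact 2.3.** [Brenier, 1991; McCann, 1995] *If $\mu$ is absolutely continuous and $\nu$ is arbitrary, there is a $\mu$-a.e. unique gradient of a convex function that transports $\mu$ to $\nu$. This Brenier map minimizes the quadratic cost when second moments are finite.*

Let $\mathcal M(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$ with monotone support, and let $\Delta(\mu,\nu)$ be its $d_{BL}$-diameter. An *extension* of such a coupling is a maximal monotone $G$ containing its support. If $\mu$ is absolutely continuous, then $\mu(D(G))=1$, because boundaries of convex sets are null. The coupling is then induced by the map of $G$.

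**Lemma 2.1.** (Identified set) *The sharp identified set for the distribution of $Y_2(0,1)$ is*
$$\{\gamma_\#\mu':(\mathrm{id},\gamma)_\#\mu\in\mathcal M(\mu,\nu)\}.$$
*It is a single point for every $\mu'\ll\mu$ if and only if $\Delta(\mu,\nu)=0$. In that case $\gamma$ is the Brenier map.*

*Proof.* By independence and monotonicity, the distribution of $(Y_1(0,2),Y_1(0,1))$ belongs to $\mathcal M(\mu,\nu)$. It is therefore induced by a Borel map $\gamma$. The identity $h(0,1,U_t)=\gamma(h(0,2,U_t))$ holds almost surely for $t=1$, and by overlap for $t=2$.

Conversely, given $\gamma$, let $\mathcal U$ be a Borel set of full $\mu$-measure on which $\gamma$ is monotone. Take $U_1\sim\mu$, $U_2\sim\mu'$, $h(0,2,\cdot)=\mathrm{id}$ and $h(0,1,\cdot)=\gamma$. Let $h(1,1,\cdot)$ transport $\mu'$ to the observed treated distribution. This model reproduces the data.

Finally, if two maps differ, a coordinate of one exceeds that of the other on a set of positive $\mu$-measure. Conditioning $\mu$ on that set gives a $\mu'$ with two different counterfactual means. □

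I call $(\mu,\nu)$ an *identifying pair* if $\Delta(\mu,\nu)=0$.

**Lemma 2.2.** (Closedness) *If $\mu_n\to\mu$, $\nu_n\to\nu$ and $\pi_n\in\mathcal M(\mu_n,\nu_n)$, then a subsequence of $\pi_n$ converges to some $\pi\in\mathcal M(\mu,\nu)$. Along a further subsequence, any given extensions of $\pi_n$ converge to an extension of $\pi$. In particular, $\Delta$ is upper semicontinuous.*

*Proof.* The couplings are tight. Each point in the support of a weak limit is a limit of points in the supports of $\pi_n$. Now use Fact 2.2. □

## 3 Multidimensional heterogeneity

### 3.1 Preview of the identification results

By Poincaré's lemma, a monotone map with zero curl on an open convex set is the gradient of a convex function. So the task is to make the marginal distributions force the curl to vanish. I use two mechanisms. First, concentrating the density in a region on small, sparse cubes forces the curl to be small there. Second, a curl that vanishes near a dense family of two-dimensional planes vanishes everywhere. When $K\ge3$, such planes have neighborhoods of arbitrarily small measure, so a small change of the density is enough.

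### 3.2 Two estimates for monotone maps

The Jacobian of a monotone map has a positive semidefinite symmetric part. Hence, at every point of differentiability,
$$(\partial_iT_j-\partial_jT_i)^2\le4M_{ij},\qquad M_{ij}:=\partial_iT_i\,\partial_jT_j-\partial_jT_i\,\partial_iT_j.\tag{3.1}$$

**Lemma 3.1.** (Local estimates) *Let $T$ be monotone on the ball indicated, and let $a\in\mathbb R^K$.*

*(a) If $|T-a|\le m$ on $\mathbb B_{4r}$ outside a set of relative measure less than $8^{-K}$, then $|T-a|\le3m$ on $\mathbb B_{2r}$.*

*(b) If $|T-a|\le m$ on $\mathbb B_{2r}$, then on $\mathbb B_r$ the distribution $\operatorname{curl}T$ equals the function $\nabla T-\nabla T^\top$, and*
$$\int_{\mathbb B_r}|\operatorname{curl}T|^2\le Cm^2r^{K-2},\qquad \int_{\mathbb B_r}|\nabla T|\le|DT|(\mathbb B_r)\le Cmr^{K-1}.$$

*Proof.* (a) Take $x\in\mathbb B_{2r}$ with $T(x)\ne a$, and let $e$ be the unit vector along $T(x)-a$. The ball $\mathbb B(x+re,r/2)$ contains a point $x'$ with $|T(x')-a|\le m$. Then
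$$\tfrac r2|T(x)-a|\le(T(x)-a,x'-x)\le(T(x')-a,x'-x)\le\tfrac{3r}2m.$$

(b) Rescale to $r=m=1$ and $a=0$. Suppose first that $T$ is smooth on $\mathbb B_{3/2}$. Take a cutoff $\phi\ge0$ supported there and equal to one on $\mathbb B_1$. We have
$$M_{ij}=\partial_i(T_i\partial_jT_j)-\partial_j(T_i\partial_iT_j),\qquad |DT|\le\operatorname{div}T+|\operatorname{curl}T|.$$
Inequality (3.1) and integration by parts give
$$\int\phi^2|\operatorname{curl}T|^2\le C\int\phi|DT|\le C+C\Big(\int\phi^2|\operatorname{curl}T|^2\Big)^{1/2}.$$
Both bounds follow. In general, apply them to mollifications of $T$, which are monotone, and pass to the limit. The mollified Jacobians converge to $\nabla T$ at each point of differentiability. This identifies the $L^2$ function $\operatorname{curl}T$ and the absolutely continuous part of $DT$. □

### 3.3 Identification: partial symmetry

An *$(i,j)$-plane* is obtained by fixing all coordinates other than $x_i,x_j$ at some $z\in\mathbb R^{K-2}$. An open set is an *$(i,j)$-screen* if it contains these planes for a dense set of $z$. It is a *screen* if this holds for all $i<j$. When $K\ge3$, the planes with rational $z$ form a null set, so screens of arbitrarily small measure exist. When $K=2$, the only screen is $\mathbb R^2$.

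**Lemma 3.2.** (Symmetry propagates) *Let $T$ be the map of a maximal monotone $G$, and let $\Lambda\subset D(G)$ be open. If the $(i,j)$ entry of $\operatorname{curl}T$ vanishes a.e. on $\Lambda\cap O$ for an $(i,j)$-screen $O$, then it vanishes on $\Lambda$.*

*Proof.* Write $x=(u,z)$ with $u=(x_i,x_j)$. Take an open box $Q\times Z$ with compact closure in $\Lambda$, and $\phi\in C_c^\infty(Q)$. Define
$$I(z)=\int_Q\big(T_i(u,z)\,\partial_j\phi(u)-T_j(u,z)\,\partial_i\phi(u)\big)\,du.$$
For *every* $z$, the set $\{(u,(y_i,y_j)):y\in G(u,z)\}$ is monotone in the plane. By Fact 2.1 it is single-valued for a.e. $u$. For those $u$, the map $z'\mapsto(T_i,T_j)(u,z')$ is continuous at $z$, because $G$ is closed and locally bounded. By dominated convergence, $I$ is continuous.

For $\psi\in C_c^\infty(Z)$ we have $\int I\psi=\int(\partial_iT_j-\partial_jT_i)\phi\psi$. If the plane at $z$ lies in $O$, then so does the product of $\operatorname{supp}\phi$ with a neighborhood of $z$. Hence $I$ vanishes near $z$. Such $z$ are dense, so $I=0$. Products $\phi\psi$ determine a distribution on $Q\times Z$, which proves the claim. □

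**Proposition 3.1.** (Identification under partial symmetry) *Let $\mu$ be equivalent to Lebesgue measure on an open convex set $\Lambda$. Let $\gamma$ be the map of an extension of a coupling in $\mathcal M(\mu,\nu)$. Suppose that for each $i<j$ one of the following holds:*

*(i) the distribution of $(y_i,y_j)$ under $\nu$ is singular with respect to planar Lebesgue measure;*

*(ii) $\partial_i\gamma_j=\partial_j\gamma_i$ a.e. on the intersection of $\Lambda$ with some $(i,j)$-screen.*

*Then $\gamma$ is the Brenier map. Under these restrictions the counterfactual distribution is therefore identified.*

*Proof.* Fact 2.1 gives $\Lambda\subset D(G)$ for the extension $G$. In case (i), on almost every $(i,j)$-plane the map $(\gamma_i,\gamma_j)$ is a.e. differentiable and a.e. takes values in a null set. The area formula gives $M_{ij}=0$ a.e. By (3.1) and Lemma 3.1(b), the $(i,j)$ entry of the curl vanishes. In case (ii) it vanishes by Lemma 3.2. So $\gamma$ is the gradient of a convex function, and Fact 2.3 applies. □

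Arkhangelsky's theorem is a case of (ii) with the screen $\mathbb R^K$. The finite-support theorem is a case of (i). Condition (i) also covers any $\nu$ with one arbitrary outcome and $K-1$ countably valued ones.

### 3.4 Identification: no symmetry

Fix an open convex $\Lambda\subset\mathbb R^K$, possibly unbounded. For $1\le p<\infty$, let $\mathcal D_p$ be the probability densities on $\Lambda$ that lie in $L^p$, with the norm $\|\cdot\|_1+\|\cdot\|_p$. Let $\mathcal D_\infty$ be the probability densities on $\Lambda$ bounded by a fixed $M>1/\lambda(\Lambda)$, with the $L^1$ distance. All these spaces are complete. Set
$$q=\frac{2p}{p+1}\in[1,2],$$
with $q=2$ and $1/p=0$ when $p=\infty$.

Call a weakly compact family $\mathcal N$ of densities on $\mathbb R^K$ *regular* if it has two properties:

1. $\sup_{g\in\mathcal N}\int_{\{g>t\}}g^q\to0$ as $t\to\infty$.
2. There is $c_0>0$ such that $\liminf g_n\ge c_0g$ a.e. whenever $g_n\to g$ weakly in $\mathcal N$.

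A single density in $L^q$ is a regular family. So is the family $\mathcal R_m$ of densities that take values in $[1/m,m]$ on some open convex subset of $\mathbb B_m$ and vanish elsewhere. Indeed, the supports have volume at least $1/m$. Blaschke's selection theorem and weak-* compactness in $L^\infty$ then show that $\mathcal R_m$ is compact, and that weak convergence forces Hausdorff convergence of the supports. Property 2 follows with $c_0=m^{-2}$. The union $\mathcal R=\bigcup_m\mathcal R_m$ contains all densities admitted by Arkhangelsky's theorem.

For each $\theta\in(0,1)$, fix a union $E=E_\theta$ of lattice cubes $k+[0,1)^K$ such that, weak-* in $L^\infty$ as $n\to\infty$,
$$1_E(nx)\rightharpoonup\theta,\qquad 1_E(nx)1_E(nx+k)\rightharpoonup\theta^2\quad\text{for all }k\in\mathbb Z^K\setminus\{0\}.\tag{3.2}$$
Such a set exists for $K\ge2$. Keep each cube independently with probability $\theta$. The integrals over a rational box then have the right means and variances $O(n^{-K})$, so (3.2) holds almost surely by the Borel–Cantelli lemma.

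The next lemma is the main estimate. Its proof is in Appendix A.

**Lemma 3.3.** (Thinning forces symmetry) *Let the density $f$ be positive a.e. on an open set $O$. Let $f_n$ be the probability density proportional to*
$$f(x)\big(1_{O^c}(x)+\theta^{-1}1_O(x)1_E(nx)\big).$$
*Suppose that, along a subsequence, $g_n\to g$ in a regular family and $\pi_n\in\mathcal M(f_n,g_n)$ converges to $\pi$. Then $\pi\in\mathcal M(f,g)$ has an extension whose map $T$ satisfies, a.e. on $O$ and for all $\ell\ge1$,*
$$|\operatorname{curl}T|^2\le C\,(1+|\nabla T|)^{4+K/2}\Big(\ell^{-1/2}+\ell^K\theta\sqrt{g(T)/f}\Big).\tag{3.3}$$
*Here $C$ depends only on $K$ and $c_0$.*

**Lemma 3.4.** (Collapse of the identified set) *Let $O$ be a screen and $\mathcal N$ a regular family. Let $f$ be a density on $\Lambda$ that is positive a.e. on $\Lambda\cap O$, with $\int_Of<1$. Let $c_{\theta,n}$ normalize*
$$f_{\theta,n}(x)=c_{\theta,n}f(x)\big(1_{O^c}(x)+\theta^{-1/p}1_O(x)1_{E_\theta}(nx)\big).$$
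*Then*
$$\lim_{\theta\to0}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal N}\Delta(f_{\theta,n},g)=0.$$

*Proof.* As $n\to\infty$, the density $f_{\theta,n}$ converges weakly to
$$f_\theta=c_\theta f\,(1_{O^c}+\theta^{1-1/p}1_O),\qquad 1\le c_\theta\le\Big(1-\int_Of\Big)^{-1}.$$
As $\theta\to0$, $f_\theta$ converges in $L^1$ to a density $f_0$.

Suppose that the claim fails. By Lemma 2.2, there are $\varepsilon>0$, $\theta_j\to0$, $g_j\in\mathcal N$ and $\pi_j,\pi_j'\in\mathcal M(f_{\theta_j},g_j)$ with $d_{BL}(\pi_j,\pi'_j)\ge\varepsilon$. Each of these couplings is a limit of the kind in Lemma 3.3, for the density $f_{\theta_j}$ and the open set $\Lambda\cap O$. Pass to a subsequence with $g_j\to g$, $\pi_j\to\pi$ and $\pi'_j\to\pi'$. I show that $\pi$ is the Brenier coupling of $f_0$ and $g$. The same argument applies to $\pi'$, which gives a contradiction.

Let $G_j$ and $T_j$ be given by Lemma 3.3. We may assume that $G_j$ converges to an extension $G$ of $\pi$, with map $T$. The open convex set $\Lambda_0=\Lambda\cap D(G)$ has full $f_0$-measure. Fix a compact $\Gamma\subset\Lambda_0\cap O$. By Fact 2.2 and Lemma 3.1(b), $\nabla T_j$ is bounded in $L^1(\Gamma)$ and $\operatorname{curl}T_j$ is bounded in $L^2(\Gamma)$.

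Put $Z_j=\theta_j^{1+1/p}g_j(T_j)$. On $\Gamma$ we have $\theta_j^2g_j(T_j)/f_{\theta_j}\le Z_j/f$. Fix $t>0$ and let $t_j=t\theta_j^{-1-1/p}$, which tends to infinity. Since $T_j$ transports $f_{\theta_j}$ to $g_j$,
$$\int_{\Gamma\cap\{Z_j>t\}}f\le\theta_j^{1/p-1}\int_{\{g_j>t_j\}}g_j\le t^{1-q}\int_{\{g_j>t_j\}}g_j^q\to0.$$
The second inequality uses $(1+1/p)(q-1)=1-1/p$. Because $f>0$ a.e. on $\Gamma$, it follows that $Z_j/f\to0$ in Lebesgue measure there.

Apply (3.3) on $\{|\nabla T_j|\le L\}$, whose complement in $\Gamma$ has measure $O(1/L)$ uniformly in $j$. Let $j$, then $\ell$, then $L$ tend to infinity. This shows that $\operatorname{curl}T_j\to0$ in measure on $\Gamma$. By the $L^2$ bound, it also tends to zero in $L^1(\Gamma)$.

Since $T_j\to T$ in $L^1_{loc}$, we get $\operatorname{curl}T=0$ on $\Lambda_0\cap O$. Lemma 3.2 extends this to $\Lambda_0$. Hence $T$ is the Brenier map. □

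**Proposition 3.2.** (Identification without symmetry) *Let $K\ge3$ and $1\le p\le\infty$.*

*(a) There is a generic set of $f\in\mathcal D_p$ such that $(f,g)$ is an identifying pair for every $g\in\mathcal R$.*

*(b) For each density $g\in L^q$, the pair $(f,g)$ is identifying for generic $f\in\mathcal D_p$. When $p=1$, this covers every density $g$.*

*(c) Identifying pairs are generic in $\mathcal D_p\times\mathcal D_p$.*

*For all these pairs, Assumptions 2.1.1–2.1.3 alone imply that $Y_2(0,1)\sim\gamma_\#\mu'$, where $\gamma$ is the Brenier map from $f$ to $g$.*

*Proof.* Fix a regular family $\mathcal N$ and $\varepsilon>0$. The set
$$\mathcal V_\varepsilon=\Big\{f\in\mathcal D_p:\sup_{g\in\mathcal N}\Delta(f,g)<\varepsilon\Big\}$$
is open, by Lemma 2.2 and compactness of $\mathcal N$.

To show that it is dense, take $f\in\mathcal D_p$. After mixing in a small amount of a suitable positive bounded density, we may assume that $f>0$ on $\Lambda$, and that $\sup f<M$ if $p=\infty$. Let $O$ be a screen of small measure. For finite $r\in\{1,p\}$ and every $\theta$, (3.2) gives
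$$\limsup_n\|f_{\theta,n}-f\|_r\le(c_\theta-1)\|f\|_r+(1+c_\theta)\|f1_O\|_r.$$
Since $K\ge3$, we can choose $O$ to make the right side arbitrarily small, uniformly in $\theta$. If $p=\infty$, a small $O$ also ensures $f_{\theta,n}\le c_{\theta,n}f\le M$ for large $n$. By Lemma 3.4, $f_{\theta,n}\in\mathcal V_\varepsilon$ for small $\theta$ and large $n$. So $\mathcal V_\varepsilon$ is dense.

Intersect these sets over $\varepsilon=1/k$. The choice $\mathcal N=\{g\}$ gives (b). A further intersection over $\mathcal N=\mathcal R_m$ gives (a). For (c), the sets $\{\Delta<1/k\}$ are open by Lemma 2.2. They are dense by (b), because $\mathcal D_p\subset L^q$. The last assertion is Lemma 2.1. □

**Example 3.4.1.** (Uniform distributions) Let $K\ge3$ and let $g$ be uniform on $\Lambda=(0,1)^K$. There are Borel sets $A\subset\Lambda$, of volume arbitrarily close to one, such that exactly one monotone map transports the uniform distribution on $A$ to $g$.

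To see this, apply Baire's theorem to sets of positive volume, with the distance $\lambda(A\triangle A')$. Openness is as above. For density, use Lemma 3.4 with $p=\infty$ and $f$ uniform on $A\cup(O\cap\Lambda)$. Each $f_{\theta,n}$ is then uniform on a set that differs from $A$ only inside $O$.

## 4 Limits of identification

### 4.1 Smooth densities

**Fact 4.1.** [Caffarelli, 1992; Villani, 2003, Chapter 4] *If $f,g\in\mathcal R$ are Hölder on their supports, the Brenier map is a $C^1$ diffeomorphism between the interiors of the supports, with positive definite Jacobian.*

**Proposition 4.1.** (Hölder densities) *Let $K\ge2$. Under the conditions of Fact 4.1, the pair $(f,g)$ is not identifying.*

*Proof.* Let $T$ be the Brenier map from $f$ to $g$. Let $\Psi$ be the Brenier map from $f$ to the uniform distribution on $\mathbb B_1$. Let $\Theta_s$ be the flow of a nonzero smooth divergence-free field with compact support in $\mathbb B_1$.

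The map $T\circ\Psi^{-1}\circ\Theta_s\circ\Psi$ transports $f$ to $g$. It equals $T$ outside a fixed compact subset of the interior of the support, and tends to $T$ in $C^1$ on that subset as $s\to0$. For small $s\neq0$ it differs from $T$, and its Jacobian has a positive definite symmetric part. It is therefore monotone. □

**Remark 4.1.1.** Let $K\ge3$ and let $\Lambda$ be bounded. Among the pairs of Proposition 4.1 with support $\Lambda$, the diameter $\Delta$ is never zero. Yet by Proposition 3.2(c) and Lemma 2.2, it is below any given $\varepsilon$ on a relatively open dense set in $L^1$. Both identifying and non-identifying pairs are dense in total variation, so no test can distinguish the two cases uniformly. Genericity here is a statement about observed distributions, and does not certify a particular data set.

### 4.2 Two outcomes

In the plane I construct monotone maps with prescribed rotation. Here $\operatorname{curl}F$ denotes the scalar $\partial_1F_2-\partial_2F_1$. The following lemma is proved in Appendix B.

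**Lemma 4.1.** (Twisted transportation) *Let $f,g$ be positive Lipschitz densities on a closed square $Q$. Let $w$ be Lipschitz on $Q\times Q$, with $w(x,y)^2f(x)g(y)<1$. Let $\chi:Q\to[0,1]$ be Lipschitz and vanish on $\partial Q$. Then there are a 1-Lipschitz map $F:\mathbb R^2\to\mathbb R^2$ and a probability density $\varrho$ on $Q$ such that $X=\mathrm{id}+F$ and $Y=\mathrm{id}-F$ map $Q$ to itself and satisfy*
$$X_\#\varrho=f,\qquad Y_\#\varrho=g,\qquad\operatorname{curl}F=\chi\,w(X,Y)\,\varrho\ \text{ on }Q.$$

The coupling $(X,Y)_\#\varrho$ is monotone, because
$$(X(z)-X(z'),Y(z)-Y(z'))=|z-z'|^2-|F(z)-F(z')|^2.$$

**Proposition 4.2.** (Identification with two outcomes) *Let $K=2$ and let $\mu$ be absolutely continuous. If $\nu$ is not singular, then $\mathcal M(\mu,\nu)$ has a continuum of elements. If $\mu$ is equivalent to Lebesgue measure on an open convex set, then $(\mu,\nu)$ is identifying if and only if $\nu$ is singular.*

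*Proof.* The second claim follows from the first and Proposition 3.1.

Write $\mu=f\,dx$ and $\nu=g\,dy+\nu^\perp$, where $\nu^\perp$ is singular and $\int g>0$. Convolve $\mu$ and $\nu$ with a Gaussian of variance $1/n$, restrict to $Q_n=[-n,n]^2$, and normalize. The resulting densities $f_n,g_n$ converge weakly to $\mu,\nu$ and a.e. to $f,g$. Define
$$\alpha_n=(1+f_n)^{-1/2},\quad\beta_n=(1+g_n)^{-1/2},\quad\alpha=(1+f)^{-1/2},\quad\beta=(1+g)^{-1/2},$$
and reset $\beta=0$ on a Lebesgue-null set carrying $\nu^\perp$.

I first check that, for every continuous $b:\mathbb R^2\to[0,1]$,
$$\int|\beta_n-b|\,g_n\to\int|\beta-b|\,d\nu.\tag{4.1}$$
Split $g_n=\min(g_n,g)+e_n$. The first part contributes $\int|\beta-b|g$ in the limit, by dominated convergence. The remainder $e_n$ converges to zero a.e. and to $\nu^\perp$ weakly. Since $\beta_ne_n\le\sqrt{e_n}$ is bounded in $L^2$, it tends to zero in $L^1_{loc}$, and by tightness in $L^1$. So the remainder contributes $\int b\,d\nu^\perp$, which proves (4.1). The same statement holds for $\alpha_n$, $f_n$ and $\mu$.

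Fix $s\in(0,1]$. Apply Lemma 4.1 on $Q_n$ with $w=s\alpha_n(x)\beta_n(y)$ and with $\chi=1$ on $Q_{n-1}$. Along a subsequence, the couplings $\pi_n$ converge to some $\pi^s\in\mathcal M(\mu,\nu)$. By tightness and the Arzelà–Ascoli theorem, we may assume that $F_n$ converges locally uniformly to a 1-Lipschitz map $F^s$. Put $m(x,y)=(x+y)/2$. Then
$$F^s(m(x,y))=(x-y)/2\quad\text{on the support of }\pi^s.\tag{4.2}$$

For a test function $\phi$ and large $n$,
$$\int\phi\operatorname{curl}F_n=s\int\phi(m(x,y))\,\alpha_n(x)\beta_n(y)\,d\pi_n.$$
Approximate $\alpha$ in $L^1(\mu)$ and $\beta$ in $L^1(\nu)$ by continuous functions, and use (4.1) to pass to the limit. This gives
$$\operatorname{curl}F^s\,dz=s\,m_\#(\alpha\beta\,\pi^s).\tag{4.3}$$

Suppose that $\pi^s=\pi^{s'}$. By (4.2), the nonzero finite measure $m_\#(\alpha\beta\pi^s)$ is concentrated on $\{F^s=F^{s'}\}$. The derivatives of the two Lipschitz maps agree a.e. on that set. Integrating (4.3) over it gives $s=s'$. □

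## 5 Estimation

Take samples of size $n$ from $\mu$ and $\nu$. Call a matching between them *stable* if no exchange of two partners lowers the total squared distance. Stable matchings can be found by local search, as in Jiang et al. [2026], and need not be optimal. The next argument follows the consistency proof for optimal plans in Segers [2022].

**Corollary 5.1.** (Consistency) *Let $(\mu,\nu)$ be an identifying pair. Almost surely, the empirical couplings of every sequence of stable matchings converge to the Brenier coupling. If $\hat\gamma_n$ is the map of any extension, set to zero outside its domain, then $(\hat\gamma_n)_\#\mu'$ converges to the counterfactual distribution.*

*Proof.* Stability is the same as monotonicity of the set of matched pairs. The empirical marginals converge almost surely, so Lemma 2.2 gives the first claim. By Fact 2.2, every subsequence of $\hat\gamma_n$ has a further subsequence that converges $\mu$-a.e. to the Brenier map. Since $\mu'\ll\mu$, the second claim follows. □

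## 6 Conclusion

With three or more outcomes, the symmetry assumption of the multivariate difference-in-difference model is redundant for generic densities. With two outcomes it is redundant for no pair of densities.

One case remains open. The construction in Section 3.4 uses densities that vanish on parts of $\Lambda$, while Proposition 4.1 needs Hölder continuity. I do not know whether an identifying pair exists for $K\ge3$ when both densities are bounded away from zero and infinity on convex sets.

## A Proof of Lemma 3.3

Constants may depend on $K$ and $c_0$. By (3.2), $f_n\to f$ weakly. By Lemma 2.2, we may assume that extensions $G_n$ of $\pi_n$ converge to an extension $G$ of $\pi$. Let $T$ be the map of $G$. Let $S_n$ and $S$ be the maps of the transposed sets, so that $S_n$ transports $g_n$ to $f_n$.

**Step 1: choice of a point.** For $\pi$-almost every $(x_0,y_0)$, the expansion (2.1) holds for $T$ at $x_0$ and for $S$ at $y_0$. Also, $x_0$ and $y_0$ are Lebesgue points of $f$ and $g$ with positive values. Put $A=\nabla T(x_0)$ and $B=\nabla S(y_0)$. Composing the two expansions gives $AB=I$.

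The map $T$ is injective on the set of such $x_0$. After a further null set is discarded, the area formula gives
$$\det B=g(y_0)/f(x_0).\tag{A.1}$$
Fix such a point with $x_0\in O$, and fix $\ell\ge1$. It suffices to prove (3.3) at $x_0$.

**Step 2: normalization.** The matrix $H=I+(B+B^\top)/2$ satisfies $H\succeq I$. Write $H^{-1/2}(I+B)H^{-1/2}=I+W$, where $W$ is skew-symmetric. Set
$$P=(I-W^2)^{-1/4}H^{-1/2}.$$
Then $|P|\le1$, and $R:=P(I+B)P^\top=(I+W)(I-W^2)^{-1/2}$ is orthogonal. Hence $\tilde B:=PBP^\top$ has norm at most 2. By (A.1),
$$d:=(\det P)^{-2}=\det(I+B)=\det B\,\det(I+A)\le(1+|A|)^K\frac{g(y_0)}{f(x_0)}.\tag{A.2}$$
We also have $A-A^\top=A^\top(B^\top-B)A$ and $P^{-\top}A=R^\top P(I+A)$. Therefore
$$|A-A^\top|\le(1+|A|)^2\,|\tilde B-\tilde B^\top|.\tag{A.3}$$

For small $\rho>0$ and large $n$, define the monotone map
$$\tilde S_n(v)=\rho^{-1}P\big(S_n(y_0+\rho P^\top v)-x_0\big),\qquad v\in\mathbb B_8.$$
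Write $\overline{\lim}$ for $\limsup_{\rho\to0}\limsup_{n\to\infty}$. Fact 2.2 and (2.1) give
$$\overline{\lim}\ \sup_{v\in\mathbb B_8}|\tilde S_n(v)-\tilde Bv|=0.\tag{A.4}$$
From now on $\rho$ is small, and $n$ is large given $\rho$. Then $|\tilde S_n|\le17$, and Lemma 3.1(b) gives
$$|D\tilde S_n|(\mathbb B_4)+\|\operatorname{curl}\tilde S_n\|_{L^2(\mathbb B_4)}\le C.\tag{A.5}$$

**Step 3: most points are sent to isolated cubes.** Let $\mathcal K$ be the set of nonzero $k\in\mathbb Z^K$ with $|Pk|\le\ell+\sqrt K$. The corresponding unit cubes lie in $\{\xi:|P\xi|\le\ell+2\sqrt K\}$. Hence $\#\mathcal K\le C\ell^K\sqrt d$.

Call $x$ *isolated* if $nx\in E$ and $nx+k\notin E$ for all $k\in\mathcal K$. Two isolated points $x,x'$ either lie in the same cube of side $1/n$, or lie in cubes whose indices differ by a nonzero vector outside $\mathcal K$. So
$$|P(x-x')|\le\sqrt K/n\qquad\text{or}\qquad|P(x-x')|>\ell/n.\tag{A.6}$$

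Put $V=y_0+\rho P^\top\mathbb B_8$ and $V'=x_0+2B(V-y_0)$. By (A.4) and invertibility of $\tilde B$, we have $S_n(V)\subset V'\subset O$. By the Lebesgue point property and (A.1), $\int_{V'}f\le Cg(y_0)\lambda(V)$.

Let $N_n$ be the set of $y\in V$ for which $S_n(y)$ is not isolated. On $V'$, the density $f_n$ vanishes unless $nx\in E$, and its normalizing constant tends to one. By (3.2),
$$\limsup_n\int_{N_n}g_n\le\sum_{k\in\mathcal K}\lim_n\frac1\theta\int_{V'}f(x)1_E(nx)1_E(nx+k)\,dx\le C\theta\ell^K\sqrt d\;g(y_0)\lambda(V).$$
Since $\liminf g_n\ge c_0g$, we also have
$$\limsup_n\lambda\big(V\cap\{g_n<c_0g(y_0)/4\}\big)\le\lambda\big(V\cap\{g\le g(y_0)/2\}\big),$$
and the right side is $o(\lambda(V))$ as $\rho\to0$. Hence $\eta_n:=\lambda(N_n)/\lambda(V)$ satisfies
$$\overline{\lim}\ \eta_n\le C\theta\ell^K\sqrt d.\tag{A.7}$$

**Step 4: the map is nearly constant on most small balls.** Put $\delta=1/(n\rho)$ and $r=\sqrt\ell\,\delta$, so that $r\to0$ as $n\to\infty$. For $v\in\mathbb B_2$, let $\omega(v)$ be the relative measure of the set of $\xi\in\mathbb B_{4r}$ with
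$$|\tilde S_n(v+\xi)-\tilde S_n(v)|>\sqrt K\delta.$$
If neither $v$ nor $v+\xi$ corresponds to a point of $N_n$, then (A.6) forces this increment to exceed $\ell\delta$. By (A.5),
$$\int_{\mathbb B_2}|\tilde S_n(v+\xi)-\tilde S_n(v)|\,dv\le C|\xi|.$$
Markov's inequality therefore gives
$$\int_{\mathbb B_2}\omega\le C\Big(\eta_n+\frac r{\ell\delta}\Big)=C(\eta_n+\ell^{-1/2}).$$
So $\omega(v)<8^{-K}$ outside a subset of $\mathbb B_2$ of measure at most $C(\eta_n+\ell^{-1/2})$.

Let $\Omega_n(v)$ be the average of $\operatorname{curl}\tilde S_n$ over $\mathbb B(v,r)$. Where $\omega(v)<8^{-K}$, Lemma 3.1(a) gives $|\tilde S_n-\tilde S_n(v)|\le3\sqrt K\delta$ on $\mathbb B(v,2r)$. Lemma 3.1(b) then gives
$$|\Omega_n(v)|\le C\delta/r=C\ell^{-1/2}.$$
By (A.5), $\|\Omega_n\|_{L^2(\mathbb B_2)}\le C$. Using the Cauchy–Schwarz inequality on the exceptional set, we obtain
$$\int_{\mathbb B_2}|\Omega_n|\le C(\eta_n+\ell^{-1/2})^{1/2}.$$

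**Step 5: conclusion.** Fix $\phi\in C_c^\infty(\mathbb B_2)$ with $\int\phi=1$. The function $\Omega_n$ is the curl of the moving average of $\tilde S_n$. Integration by parts and (A.4) show that $\int\phi\,\Omega_n$ tends to $\tilde B-\tilde B^\top$ in the iterated limit. With (A.7), this yields
$$|\tilde B-\tilde B^\top|^2\le C\big(\ell^{-1/2}+\theta\ell^K\sqrt d\big).$$
Now (A.2) and (A.3) give (3.3). □

## B Proof of Lemma 4.1

Translate so that $Q=[0,L]^2$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb T$ be the torus of period $2L$. For $z,x,y\in Q$ define
$$\kappa_0(z,x,y)=\frac{g(y)-f(x)+2i\chi(z)w(x,y)f(x)g(y)}{f(x)+g(y)}.$$
This function is Lipschitz, and it is real for $z\in\partial Q$. Since $w^2fg<1$, we have $|\kappa_0|\le k$ for some $k<1$.

**Step 1: an algebraic equation.** For $|\kappa|\le k$ and $b\in\mathbb C$, put
$$\tau=(1-|b|^2)_+,\qquad\sigma=\sqrt{1-|\kappa|^2\tau},\qquad\mathcal H(\kappa,b)=\frac{\kappa\tau}{1+\sigma}.$$
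On $|b|<1$, the derivative of $|\mathcal H|$ with respect to $|b|$ is $-|\kappa||b|/\sigma$, and $\sigma\ge|b|$. So $\mathcal H$ is $k$-Lipschitz in $b$. It is also Lipschitz in $\kappa$, and it vanishes for $|b|\ge1$. If $|b|\le1$ and $a=\mathcal H(\kappa,b)$, then
$$|a|\le k(1-|b|),\qquad 2a=\kappa N,\quad\text{where }N:=1+|a|^2-|b|^2.\tag{B.1}$$
The identity holds because $|a|^2=\tau(1-\sigma)/(1+\sigma)$, which gives $N=2\tau/(1+\sigma)$.

**Step 2: a Beltrami equation.** Let $\mathcal B$ be the periodic Beurling transform. It annihilates constants and sends $\partial_z\Phi$ to $\partial_{\bar z}\Phi$. It has norm one on $L^2$ and is bounded on $L^4$ by the Calderón–Zygmund theorem. By Riesz–Thorin interpolation, $k\|\mathcal B\|_{L^p\to L^p}<1$ for some $p>2$.

Let $\kappa:\mathbb T\to\{|\kappa|\le k\}$ be Lipschitz. The contraction principle gives a unique $a\in L^p$ with $a=\mathcal H(\kappa,\mathcal Ba)$. Solutions for two coefficients satisfy
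$$\|a-a'\|_p\le C_k\|\kappa-\kappa'\|_\infty.\tag{B.2}$$
Applying (B.2) to translates shows that $a$ and $b:=\mathcal Ba$ lie in $W^{1,p}$. They are therefore continuous.

Let $a_0$ be the mean of $a$, and let $\Phi$ be the periodic mean-zero solution of $\partial_z\Phi=a-a_0$. Then $F=a_0z+\Phi$ is $C^1$, with $\partial_zF=a$ and $\partial_{\bar z}F=b$.

On the open set $\{|b|>1\}$ we have $a=0$, so $\partial_zb=\partial_{\bar z}a=0$ there. If $\max|b|>1$, the maximum modulus principle would make $b$ constant on $\mathbb T$. This is impossible, since $b$ has mean zero. So $|b|\le1$. By (B.1), $|DF|=|a|+|b|\le1$ and $|a_0|\le k$.

**Step 3: the square is preserved.** Call $\kappa$ *symmetric* if $\kappa(\pm\bar z)=\overline{\kappa(z)}$. For such $\kappa$, the maps $\pm\overline{F(\pm\bar z)}$ solve the same problem as $F$, so they equal $F$. Hence $a_0$ is real and $\Phi_i$ is odd in $z_i$. By periodicity, $\Phi_i=0$ when $z_i\in\{0,L\}$. Define
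$$X=\frac{z+F}{1+a_0}=z+\frac{\Phi}{1+a_0},\qquad Y=\frac{z-F}{1-a_0}=z-\frac{\Phi}{1-a_0}.$$
Both maps are monotone, $C^1$ and $2/(1-k)$-Lipschitz.

The coordinate $X_i$ is nondecreasing in $z_i$, and it equals $z_i$ when $z_i\in\{0,L\}$. So $X(Q)\subset Q$, and $X(Q)=Q$ by the Poincaré–Miranda theorem. A continuous monotone map of the plane is maximal, so its fibers are convex. A regular value therefore has only one preimage. By Sard's theorem and the area formula, $X$ transports $J_X\,dz$ on $Q$ to Lebesgue measure on $Q$, where $J_X=\det DX\ge0$. The same holds for $Y$.

**Step 4: a fixed point.** Given a symmetric $\kappa$, set $\kappa^+(z)=\kappa_0(z,X(z),Y(z))$ on $Q$. Since $\kappa^+$ is real on $\partial Q$, it extends to a symmetric Lipschitz function on $\mathbb T$. Its Lipschitz constant is at most some $C_0$ that does not depend on $\kappa$.

The symmetric $C_0$-Lipschitz functions bounded by $k$ form a compact convex subset of $C(\mathbb T)$. The map $\kappa\mapsto\kappa^+$ preserves this set. It is continuous by (B.2) and the embedding $W^{1,p}\subset C^0$. Schauder's theorem gives a fixed point.

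At the fixed point, (B.1) yields
$$(1+a_0)^2J_X=|1+a|^2-|b|^2=N(1+\operatorname{Re}\kappa),\qquad(1-a_0)^2J_Y=N(1-\operatorname{Re}\kappa).$$
By the formula for $\kappa_0$,
$$(1+a_0)^2f(X)J_X=(1-a_0)^2g(Y)J_Y=\frac{2Nf(X)g(Y)}{f(X)+g(Y)}=:\varrho.$$
Integrating over $Q$ gives $(1+a_0)^2=(1-a_0)^2$, so $a_0=0$. Thus $X=\mathrm{id}+F$ and $Y=\mathrm{id}-F$, and these maps transport the probability density $\varrho$ to $f$ and $g$. Finally,
$$\operatorname{curl}F=2\operatorname{Im}a=N\operatorname{Im}\kappa=\chi\,w(X,Y)\,\varrho.\qquad\square$$
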